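\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title[A dimension threshold for null controllability]{Null controllability of $n$-dimensional parabolic equations with isotropic degeneracy on part of the boundary: a dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider parabolic equations on a bounded $C^{1,1}$ domain in $\R^n$, $n\ge2$, with Dirichlet or Neumann conditions and diffusion matrix $\dist(x,K)^\alpha G(x)$. Here $G$ is Lipschitz, symmetric and uniformly positive definite, and $K$ is any nonempty compact subset of the boundary. Let $s$ be the upper Minkowski dimension of $K$. If $\alpha\ge0$ and $\alpha+\min\{s,1\}<2$, we prove null controllability in every time from every set of positive measure. Examples show that this threshold cannot be improved in terms of $s$. For $\alpha<1$ a $C^1$ boundary is enough. The hypotheses are local, and none is needed at boundary points around which the control acts. The proof uses Carleman estimates whose weights are logarithmic potentials with almost normal gradient near $K$.
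\end{abstract}

\maketitle

\section{Introduction}

When the diffusion matrix $A$ of the equation $\partial_tz-\Div(A\nabla z)=\chi_\omega g$ vanishes on part of the boundary, solutions can concentrate there and decay slowly. We ask when a control supported away from this part can still drive them to rest.

For planar operators that degenerate only in the normal direction, Cannarsa, Martinez and Vancostenoble \cite{CMV} obtained null controllability from any open set. Wu, Hu, Sun and Yang \cite{WHSY} allow any dimension, degeneracy on only part of the boundary, and degeneracy of all eigenvalues. In exchange, their control region must contain a full neighborhood of the degenerate boundary points and of the points where the boundary is not $C^2$.

Recent papers remove this restriction in particular geometries. For $A=x_2^\alpha I$ on a square, Yang, Gu and Zhou \cite{YGZ} prove null controllability when $\alpha<1$. Yang, Gu, Shokor and Zhou \cite{YGSZ} show that control away from the degenerate side fails for $1<\alpha<2$, and fails in small time for $\alpha=1$. The work closest to ours is by Liu and Wu \cite{LW}. They treat $A=\dist(x,\partial\Omega)^\alpha G$, with $G$ Lipschitz, on $C^2$ domains. They prove a spectral inequality on measurable sets with the sharp exponent $1/(2-\alpha)$ in every dimension, and deduce null controllability for $\alpha<1$. Degeneracy at one interior point is studied in \cite{YGZh}, and boundary observability with one degenerate boundary point in \cite{YZ}.

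We treat matrices that vanish like $\dist(x,K)^\alpha$ on an arbitrary compact set $K\subset\partial\Omega$. Let $s$ be its upper Minkowski dimension. Our contributions are the following.
\begin{itemize}
\item[(1)] On $C^{1,1}$ domains, null controllability holds from every set of positive measure if $\alpha+\min\{s,1\}<2$. For $s<1$ this passes the barrier $\alpha=1$ of \cite{LW,YGSZ,YGZ}.
\item[(2)] The threshold is sharp. For each $s\in[0,1)$ there is a set $K$ of dimension $s$ for which control away from $K$ fails in every time as soon as $\alpha+s\ge2$.
\item[(3)] If $\alpha<1$, the set $K$ is arbitrary and the boundary need only be $C^1$.
\item[(4)] The conditions are local and are imposed only where the control does not cover the boundary. Thus the controllability theorem of \cite{WHSY} is included (Remark \ref{rem}).
\end{itemize}

Let us describe the method. We avoid all integration by parts at $K$ by combining two Carleman weights. The first is a logarithmic potential with poles near $K$. It works away from $K$, and its size is governed by the covering numbers of $K$. The second works in a boundary layer, together with Hardy's inequality, but its gradient must be almost normal. To join the two, the potential must also have almost normal gradient near $K$, although neighboring poles produce tangential gradients of full size. Lemma \ref{potential}, the main new step, achieves this with almost no increase of mass. Its proof borrows tools from the theory of analytic capacity: a duality argument of Davie--{\O}ksendal type, and the suppressed kernels and random dyadic grids of Nazarov, Treil and Volberg (see \cite{Tolsa}).

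Section 2 states the results and gives examples. Section 3 contains auxiliary results, and Section 4 the Carleman estimates. The main theorems are proved in Section 5.

\section{Main results}

\subsection{The general setting}
Let $\Omega\subset\R^n$, $n\ge2$, be bounded, open and connected, with boundary $\Gamma$. Let $A$ be real, symmetric, positive definite and locally Lipschitz in $\Omega$. Let $\omega\subset\Omega$ be measurable with $|\omega|>0$. We study
\begin{equation}\label{eq}
\begin{cases}
\partial_tz-\Div(A\nabla z)=\chi_\omega g&\text{in }\Omega\times(0,T),\\
z=0\ \text{ or }\ A\nabla z\cdot\mathbf n=0&\text{on }\Gamma\times(0,T),\\
z(0)=z_0\in L^2(\Omega).
\end{cases}
\end{equation}
As in \cite{WHSY}, let $\mathcal H^1$ be the Hilbert space of $z\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$ with $\int A\nabla z\cdot\nabla z<\infty$, and let $\mathcal H^1_0$ be the closure of $C_0^\infty(\Omega)$ in it. The closed form $\int A\nabla z\cdot\nabla z$ on $\mathcal H_0^1$ (Dirichlet) or $\mathcal H^1$ (Neumann) defines a self-adjoint operator $P\ge0$. Problem \eqref{eq} means $z'+Pz=\chi_\omega g$, so it is well posed for $g\in L^2$.

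A point $p\in\Gamma$ is \emph{covered} if $\Omega\cap U\subset\omega$ for some neighborhood $U$ of $p$. We write $\dim K=\limsup_{r\to0}\log N(K,r)/\log(1/r)$, where $N(K,r)$ is the least number of balls of radius $r$ that cover $K$.

\begin{assumption}\label{ass}
For each $p\in\Gamma$ that is not covered, there are $\alpha\in[0,2)$ and a compact set $K\subset\Gamma$ containing $p$ with the following properties. Near $p$ we have $A=aG$, where $G$ is Lipschitz up to the boundary and uniformly positive definite, and the scalar function $a$ satisfies
\[
C^{-1}d^\alpha\le a\le Cd^\alpha,\qquad |\nabla a|\le Cd^{\alpha-1},\qquad d=\dist(\cdot,K).
\]
Moreover, one of the following holds.
\begin{itemize}
\item[(I)] Near $p$, $\Omega$ is the region above a $C^1$ graph, and $\alpha<1$.
\item[(II)] Near $p$, $\Omega$ is the region above a $C^{1,1}$ graph, $s=\dim K<1$, and $\alpha+s<2$.
\end{itemize}
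\end{assumption}

Put $\gamma_p=\max\{\frac23,\frac1{2-\alpha}\}$ in case (I), and $\gamma_p=\max\{\frac23,\frac s{2-\alpha}\}$ in case (II). In both cases $\gamma_p<1$.

\begin{theorem}\label{spectral}
Under Assumption \ref{ass}, there are $\gamma\in(\frac23,1)$ and $C>0$ such that
\begin{equation}\label{SI}
\|u\|_{L^2(\Omega)}\le Ce^{C\lambda^\gamma}\|u\|_{L^2(\omega)}
\qquad\text{for all }\lambda>0,\ u\in\operatorname{Ran}\mathbf 1_{[0,\lambda]}(P).
\end{equation}
One may take any $\gamma\in(\frac23,1)$ that exceeds $\gamma_p$ at every uncovered point $p$.
\end{theorem}

\begin{theorem}\label{control}
Under Assumption \ref{ass}, for every $T>0$ and $z_0\in L^2(\Omega)$ there is a control $g$ such that the solution of \eqref{eq} satisfies $z(T)=0$. With $\gamma$ as in Theorem \ref{spectral} and $T\le1$, it can be chosen with
\[
\|g\|_{L^2(\omega\times(0,T))}\le C\exp\big(CT^{-\gamma/(1-\gamma)}\big)\|z_0\|_{L^2(\Omega)}.
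\]
\end{theorem}

\begin{theorem}\label{sharp}
Suppose that $\Omega$ is smooth and coincides with $\{x_n>0\}$ in $B(0,2)$, and that $0\notin\overline\omega$. Let $A=\dist(\cdot,K)^\alpha I$ with $K\subset\Gamma$ compact, and take either boundary condition.
\begin{itemize}
\item[(a)] For each $s\in[0,1)$ there is a countable $K$ with $\dim K=s$ such that, for every $\alpha\ge2-s$, equation \eqref{eq} is not null controllable in any time.
\item[(b)] Let $K$ coincide near $0$ with a nonzero linear subspace of $\{x_n=0\}$. Then null controllability fails for every $T$ if $\alpha>1$, and for small $T$ if $\alpha=1$.
\end{itemize}
\end{theorem}

Part (b) is a local form of the obstruction in \cite{LW,YGSZ}. We include it because it follows from the same argument as (a).

\begin{remark}\label{rem}
In \cite{WHSY}, the boundary is $C^2$ and $A$ is uniformly elliptic near every uncovered point. The proof there also uses bounds for the derivatives of $A$ near such points. This is case (I) with $\alpha=0$. We gain nothing at corners, or at points where the eigenvalues of $A$ vanish at different rates: these must still be covered. For $K=\Gamma$ of class $C^2$, the exponent in \cite{LW} is more precise than ours.
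\end{remark}

\subsection{Specific examples}
Let $A=\dist(\cdot,K)^\alpha G$, with $\alpha\ge0$ and $G$ Lipschitz and uniformly positive definite on $\Omega$. Theorem \ref{control} applies to every $\omega$ of positive measure in the following cases.

\smallskip\noindent\textbf{Example 1.} The domain is $C^{1,1}$, the set $K$ is finite, and $\alpha<2$.

\smallskip\noindent\textbf{Example 2.} The domain is $C^{1,1}$, the set $K$ is a bi-Lipschitz copy of the middle-thirds Cantor set, and $\alpha<2-\log2/\log3$.

\smallskip\noindent\textbf{Example 3.} The domain is $C^1$, the set $K$ is any nonempty compact subset of $\Gamma$, and $\alpha<1$.

\section{Auxiliary results}

Let $\lambda$ be large, and let $u\in\operatorname{Ran}\mathbf 1_{[0,\lambda]}(P)$ be real with norm $1$. We write $\|\cdot\|_E$ for the $L^2(E)$ norm. The notation $X\lesssim Y$ means $X\le CY$, and $X\approx Y$ means $X\lesssim Y\lesssim X$. The notation $X\ll Y$ means that $X/Y\to0$ uniformly as $\lambda\to\infty$. Constants never depend on $\lambda$ or $u$.

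Set $M=2\lambda$ and $v_j=M^{-j}P^ju$. Since $Pv_j=Mv_{j+1}$, the $\ell^2$-valued function $v=(v_j)_{j\ge0}$ satisfies
\begin{equation}\label{v}
v_0=u,\qquad\|v_j\|_\Omega\le2^{-j},\qquad|Pv|\le M|v|\quad\text{a.e.}
\end{equation}

\subsection{Propagation of smallness in the interior}
We use the following case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}, in the same way as Burq and Moyano \cite{BM}. Let $U$ solve $\Div(\mathcal A\nabla U)=0$ in a bounded domain $D$, with $\mathcal A$ symmetric, uniformly elliptic and Lipschitz. Let $D'\Subset D$, and let $E\subset D'$ be a subset of a hyperplane with surface measure at least $c_0>0$. Then
\[
\sup_{D'}|\nabla U|\le C\big(\sup_E|\nabla U|\big)^\theta\big(\sup_D|\nabla U|\big)^{1-\theta}.
\]
Here $C$ and $\theta\in(0,1)$ depend only on $D,D',c_0$ and the bounds for $\mathcal A$.

A \emph{Whitney ball} will be a ball $B(x,r)$ with $r=\dist(x,\Gamma)/10$. Its center must lie in a fixed compact subset of $\Omega$, or in a fixed small neighborhood of one of finitely many uncovered points.

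\begin{lemma}\label{interior}
Given $c_0>0$, there are $C$ and $\theta\in(0,1)$ with the following property. If $B$ is a Whitney ball of radius $r\ge\lambda^{-1/2}$, and $E\subset B$ satisfies $|E|\ge c_0|B|$, then
\[
\|v_j\|_B\le(C(j+1))^{2j+1}e^{C\sqrt\lambda}\|u\|_E^\theta\qquad(j\ge0).
\]
\end{lemma}

\begin{proof}
Let $x$ be the center of $B$, and put $a_0=|A(x)|$ and $h=r/\sqrt{a_0}$. Then $r\lesssim h\lesssim1$, since $0\le\alpha<2$. The matrix $A_0(z)=A(x+rz)/a_0$ is uniformly elliptic and Lipschitz for $|z|<5$. The function
\[
U(y,z)=\Big(\frac{\sinh(hy\sqrt P)}{h\sqrt P}u\Big)(x+rz)
\]
solves $\partial_y^2U+\Div_z(A_0\nabla_zU)=0$. The spectral theorem and interior estimates give $|\nabla U|\lesssim r^{-n/2}e^{C\sqrt\lambda}$ for $|y|<2$, $|z|<4$.

We have $|\nabla U(0,z)|=|u(x+rz)|$, and $|u|\lesssim r^{-n/2}\|u\|_E$ on half of $E$. The quoted theorem therefore gives $|\nabla U|\lesssim r^{-n/2}e^{C\sqrt\lambda}\|u\|_E^\theta$ for $|y|\le1$, $|z|\le2$.

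All $y$-derivatives of $U$ solve the same equation. Apply Caccioppoli's inequality $2j+1$ times, on nested cylinders with gaps $\approx1/(j+1)$, and take the trace at $y=0$. Since $\partial_y^{2j+1}U(0,z)=(h^2M)^jv_j(x+rz)$ and $h^2M\gtrsim1$, the claim follows.
\end{proof}

\subsection{Boundary coordinates}\label{coordinates}
Fix an uncovered point. In case (II) we may assume $\alpha>1/2$, because otherwise case (I) applies with the same $\gamma_p$. For a small fixed $\eps>0$, put
\[
\bar\alpha=\max\{\alpha,\tfrac12\},\qquad\delta=M^{-1/(2-\bar\alpha)},\qquad L=\log(1/\delta),\qquad R=\delta^\eps.
\]
A change of variables $X$ replaces $G$ by $|\det DX|\,DX^{-1}G\,DX^{-T}$, which we again call $G$. Let $\eta_t$ be a standard mollifier on $\R^{n-1}$.

In case (I), write $\Gamma$ as the graph of $F$ with $\nabla F(0)=0$. Use the classical regularized flattening $X(x)=(x',x_n+\eta_{x_n}*F(x'))$. It is a local $C^1$ diffeomorphism up to the boundary, and $x_n|\nabla^2X|\to0$ as $x_n\to0$. Hence $G$ is continuous up to $\{x_n=0\}$, and $x_n|\nabla G|\to0$ uniformly as $x_n\to0$.

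In case (II), first flatten $\Gamma$ by a $C^{1,1}$ map. Then apply $X(x)=(x'+x_n\,\eta_{x_n}*F(x'),x_n)$, where now $F=(G_{in}/G_{nn})_{i<n}$ on $\{x_n=0\}$. Since $F$ is Lipschitz, $X$ is $C^{1,1}$. On the boundary it is the identity, and $\partial_nX=Ge_n/G_{nn}$ there. So the new $G$ is Lipschitz, with $G_{in}(x',0)=0$ for $i<n$. As in \cite{BM}, extend these entries oddly in $x_n$, and extend $a$ and the other entries evenly. Then $G$ remains Lipschitz. Extend $v$ oddly (Dirichlet) or evenly (Neumann). By elliptic regularity, the extension is in $H^2_{\rm loc}$ away from $K$.

Now take any point of the flat boundary in a smaller chart as the origin. A linear map of bounded distortion that preserves the half-space makes $G(0)=I$. In case (II) we take this map block diagonal. All estimates below are uniform in the choice of origin.

From now on $K\subset\{x_n=0\}$ and $d$ refer to these coordinates. We write $B^+$ for the part of a ball in $\{x_n\ge0\}$, and $B_r^+=B^+(0,r)$. Integrals are over the upper half-space unless stated otherwise. We have $|G-I|\ll1$ on $B^+_{10R}$. With $\mathcal L=\sum G_{ij}\partial_i\partial_j$, \eqref{v} gives
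\begin{equation}\label{ineq}
|\mathcal Lv|\lesssim d^{-1}|\nabla v|+Md^{-\bar\alpha}|v|.
\end{equation}
If $\zeta$ is Lipschitz and supported in the chart, then $\zeta^2v_j$ lies in the form domain. Testing with it and summing over $j$ gives
\begin{equation}\label{energy}
\int a|\nabla(\zeta v)|^2\lesssim\int\big(M\zeta^2+a|\nabla\zeta|^2\big)|v|^2.
\end{equation}

\subsection{Potentials with almost normal gradient}
We identify $\R^{n-1}$ with $\{x_n=0\}$ and write $\nabla'$ for the tangential gradient.

\begin{lemma}\label{potential}
Let $\delta$ be small, depending on $n$ and $\eps$. Let $Y$ be a nonempty $\delta$-separated subset of the unit ball of $\R^{n-1}$. Let $\ell_p\ge\delta$ for $p\in Y$, and put $\ell=\sum_p\ell_p$. There is a positive measure $\mu$ of mass at most $\delta^{-2\eps}\ell$ on
\[
\mathcal Y=\{(y,r):\ y\in Y,\ \delta\le r\le\delta^{-\eps}\ell,\ |p-y|+r\ge\ell_p\text{ for all }p\in Y\}
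\]
such that $V(x)=\int\log|x-y+re_n|\,d\mu(y,r)$ satisfies
\begin{equation}\label{normal}
\partial_nV(p)\ge1+L^{1/8}|\nabla'V(p)|+L^{-2}\int\frac{d\mu(y,r)}{|p-y|+r}\qquad(p\in Y).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} For $p\in Y$, $b\in\R^{n-1}$ with $|b|\le L^{1/8}$, and $(y,r)\in\mathcal Y$, set
\[
W(p,b;y,r)=\frac{r+b\cdot(p-y)}{|p-y|^2+r^2}-\frac{L^{-2}}{|p-y|+r}.
\]
It suffices to find a probability measure on $\mathcal Y$ against which $W(p,b;\cdot)$ has integral at least $\delta^{2\eps}/\ell$ for every $(p,b)$. The kernel $W$ is continuous on a product of compact sets and is affine in $b$. By the minimax theorem, it is therefore enough to prove the following. For every probability measure $\nu$ on $Y$ and every function $b$ on $Y$ with $|b|\le L^{1/8}$, there is a function $t$ with $(y,t(y))\in\mathcal Y$ for all $y\in Y$ and
\begin{equation}\label{dual}
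\iint W(p,b(p);y,t(y))\,d\nu(p)\,d\nu(y)\ge\delta^{2\eps}/\ell.
\end{equation}

\emph{Step 2: a family of depths.} Let $\Lambda$ range over the powers of $2$ in $[\delta^\eps/\ell,\delta^{\eps/2}/\ell]$. There are $\approx L$ of them. Put $\kappa=L^{-1/7}$ and, for $q,y\in Y$,
\[
\rho(q)=\max\{\rho\ge0:\nu(\overline B(q,\rho))\ge\Lambda\rho\},\qquad
t(y)=\max_{q\in Y}\big(\max\{\rho(q),\ell_q\}-\kappa|y-q|\big).
\]
The function $t$ is $\kappa$-Lipschitz, and $(y,t(y))\in\mathcal Y$ because $\rho(q)\le1/\Lambda$. Also $\nu(\overline B(y,r))\le\Lambda r$ for $r>t(y)$. Summing over dyadic annuli shows that the last term of $W$ contributes $O(\Lambda/L)$ to \eqref{dual}.

We claim that
\begin{equation}\label{mainterm}
\mathcal N:=\iint\frac{t(y)}{|p-y|^2+t(y)^2}\,d\nu(p)\,d\nu(y)\gtrsim\kappa^2\Lambda.
\end{equation}
The balls $\overline B(q,\ell_q/\kappa)$ with $\ell_q>\rho(q)$ have total $\nu$-measure at most $\Lambda\ell/\kappa\le1/2$. Let $p\in Y$ lie outside them, and let $q$ attain the maximum defining $t(p)$. Since $t(p)>0$, we have $\rho:=\rho(q)\ge\ell_q$, $|p-q|\le\rho/\kappa$ and $t(p)\le\rho$. For $y\in Y\cap\overline B(q,\rho)$ it follows that $\rho/2\le t(y)\le3\rho$ and $|p-y|\le2\rho/\kappa$. This ball has measure at least $\Lambda\rho$, so the $y$-integral is $\gtrsim\kappa^2\Lambda$. This proves \eqref{mainterm}.

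In the term containing $b$, replace the denominator by the symmetric, comparable quantity
\[
D(p,y)=|p-y|^2+\tfrac12\big(t(p)^2+t(y)^2\big).
\]
Since $|t(p)^2-t(y)^2|\le\kappa|p-y|(t(p)+t(y))$, the error is $O(L^{1/8}\kappa\mathcal N)=o(\mathcal N)$. It remains to estimate, for one value of $\Lambda$,
\[
\mathcal E_\Lambda=\iint\frac{b(p)\cdot(p-y)}{D(p,y)}\,d\nu(p)\,d\nu(y).
\]

\emph{Step 3: cancellation.} Let $\chi$ be smooth and supported in $[1/2,2]$, with $\sum_r\chi(\cdot/r)=1$ on $(0,\infty)$, where $r$ runs over the powers of $2$. Put
\[
F_r(p)=\int\chi\Big(\frac{|p-y|}r\Big)\frac{p-y}{D(p,y)}\,d\nu(y),\qquad
\theta_r(p)=\frac{r\,\nu(\overline B(p,3r))}{r^2+t(p)^2}.
\]
Then $\mathcal E_\Lambda=\sum_r\int b\cdot F_r\,d\nu$. Only the $O(L)$ values $r\in[\delta/2,4]$ contribute, and we sum over these from now on. The size and Lipschitz bounds of the kernel give
\[
|F_r(p)|\lesssim\theta_r(p),\qquad|F_r(p)-F_r(p')|\lesssim\theta_r(p)\frac{|p-p'|}r\quad\text{if }|p-p'|\le\frac r4.
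\]

Let $N\approx L$ be a power of $2$. Translate the dyadic grid by a uniformly distributed vector in $[0,4N)^{n-1}$. Let $b_r$ be the $\nu$-conditional expectation of $b$ on the cubes of side $r$; it does not depend on $\Lambda$. In $\int b\cdot F_r\,d\nu$, write
\[
b=(b-b_{r/N})+(b_{r/N}-b_{Nr})+b_{Nr}.
\]
The first part has mean zero on each cube of side $r/N$, so it contributes $O(L^{1/8}N^{-1}\int\theta_r\,d\nu)$. For the third part, pairs $(p,y)$ in the same cube of side $Nr$ cancel by antisymmetry. A pair with $|p-y|\le2r$ is separated with probability $O(1/N)$, so the same bound holds in expectation. Thus
\begin{equation}\label{error}
|\mathcal E_\Lambda|\lesssim\sum_r\int\theta_r\big(L^{-7/8}+\mathbb E|b_{r/N}-b_{Nr}|\big)\,d\nu.
\end{equation}

\emph{Step 4: choice of $\Lambda$.} Fix $p$ and $r$, and let $m=\nu(\overline B(p,3r))/r$. Always $\theta_r(p)\le m$. If $\Lambda\le m/3$, then $t(p)\ge\rho(p)\ge rm/\Lambda$, so $\theta_r(p)\le\Lambda^2/m$. Hence $\sum_\Lambda\theta_r(p)/\Lambda\lesssim1$.

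Orthogonality of martingale differences gives $\sum_r\|b_{r/N}-b_{Nr}\|_{L^2(\nu)}^2\lesssim L^{1/4}\log N$. By \eqref{error} and the Cauchy--Schwarz inequality,
\[
\sum_\Lambda\frac{|\mathcal E_\Lambda|}\Lambda\lesssim L^{1/8}(L\log L)^{1/2}.
\]
For some $\Lambda$ we therefore have $|\mathcal E_\Lambda|\lesssim L^{-3/8}(\log L)^{1/2}\Lambda\ll L^{-2/7}\Lambda=\kappa^2\Lambda$. For this $\Lambda$, the left side of \eqref{dual} is at least $cL^{-2/7}\delta^\eps/\ell\ge\delta^{2\eps}/\ell$.
\end{proof}

\section{Carleman estimates}

\subsection{A general estimate}
We start with a quantitative form of H\"ormander's estimate \cite[Chapter VIII]{H}.

\begin{lemma}\label{quadratic}
Let $\varphi$ be a quadratic polynomial on $\R^n$ with Hessian $S$ and $\nabla\varphi(0)=ke$, where $k>0$ and $|e|=1$. Suppose that $S(e,e)+S(e',e')\ge H>0$ for all unit vectors $e'\perp e$. Suppose also that $H\rho^2\ge1$ and that $\vartheta=|S|^2\rho/(Hk)$ is sufficiently small. Then every $w\in H^2(\R^n)$ supported in $B(0,\rho)$ satisfies
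\[
H\int_{\R^n}e^{2\varphi}\big(k^2|w|^2+|\nabla w|^2+k^{-2}|\nabla^2w|^2\big)\lesssim\int_{\R^n}e^{2\varphi}|\Delta w|^2.
\]
\end{lemma}

\begin{proof}
All integrals here are over $\R^n$. Since $H\le2|S|$, the numbers $|S|\rho/k$, $|S|/(H^{1/2}k)$ and $1/(k\rho)$ are $O(\vartheta)$. In particular $|\nabla\varphi|\approx k$ on the ball. Put $z=e^\varphi w$, $P_1=\Delta+|\nabla\varphi|^2$ and $P_2=2\nabla\varphi\cdot\nabla+\Delta\varphi$. Integration by parts gives
\[
\|e^\varphi\Delta w\|^2=\|P_1z\|^2+\|P_2z\|^2+4\int S(\nabla z,\nabla z)+4\int S(\nabla\varphi,\nabla\varphi)z^2.
\]
With $s_0=S(e,e)$, the hypotheses imply
\[
S(\xi,\xi)\ge\big(\tfrac H2-s_0\big)|\xi|^2-C\frac{|S|^2}H(\xi\cdot e)^2,\qquad
S(\nabla\varphi,\nabla\varphi)\ge(s_0-C\vartheta H)|\nabla\varphi|^2.
\]
Let $X=\|\nabla z\|^2$ and $Y=\|z\nabla\varphi\|^2$. Since $Y-X=\int zP_1z$,
\[
\big(\tfrac H2-s_0\big)X+s_0Y\ge\tfrac H4(X+Y)-C\vartheta\big(\|P_1z\|^2+HY\big).
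\]
Moreover $k\|e\cdot\nabla z\|\lesssim\|P_2z\|+|S|\rho\|\nabla z\|+|S|\|z\|$, so
\[
|S|^2H^{-1}\|e\cdot\nabla z\|^2\lesssim\vartheta^2\big(\|P_2z\|^2+HX+HY\big).
\]
For small $\vartheta$ we obtain $\|P_1z\|^2+H(X+Y)\lesssim\|e^\varphi\Delta w\|^2$. Finally, $\|\nabla^2z\|=\|\Delta z\|\lesssim\|P_1z\|+k^2\|z\|$ and $H+|S|\lesssim k^2$. Returning to $w$ proves the lemma.
\end{proof}

We return to the coordinates of Section \ref{coordinates}. Let $Z\subset\{x_n=0\}$ be closed and put $d_Z=\dist(\cdot,Z)$. In case (I), $Z$ is always the whole hyperplane. Let $E\subset B^+_{5R}\setminus Z$ be compact, with $d_Z\le3d$ on $E$.

\begin{definition}
A weight $\varphi$, depending on $\lambda$, is \emph{admissible} on $E$ if there is a positive Lipschitz function $H$ such that the following hold on $\bigcup_{x\in E}B^+(x,d_Z(x)/10)$.
\begin{itemize}
\item[(A1)] $\partial_n\varphi>0$, and the trace of $\nabla^2\varphi$ on every $2$-plane containing $\nabla\varphi$ is at least $H$.
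\item[(A2)] $d_Z^{-2}\ll H$, \ $|\nabla H|+|\nabla^3\varphi|\ll H^{3/2}$, \ and $|\nabla^2\varphi|^2\ll H^{3/2}|\nabla\varphi|$.
\item[(A3)] $|G-I||\nabla^2\varphi|+|\nabla G||\nabla\varphi|\ll H$, \ and $Md_Z^{-\bar\alpha}\ll H^{1/2}|\nabla\varphi|$.
\end{itemize}
\end{definition}

\begin{proposition}\label{carleman}
Let $\varphi$ be admissible on $E$. Let $w=\chi v$, where $\chi$ is smooth, even in $x_n$, and vanishes on $\{x_n\ge0\}\setminus E$. If $|\mathcal Lw|\lesssim d^{-1}|\nabla w|+Md^{-\bar\alpha}|w|+f$, then for large $\lambda$
\[
\int ae^{2\varphi}H|\nabla\varphi|^2|w|^2\lesssim\int ae^{2\varphi}f^2.
\]
\end{proposition}

\begin{proof}
Fix a large constant $N$. For $x_0\in E$, let $\rho=NH(x_0)^{-1/2}\ll d_Z(x_0)$, and let $\Pi$ be the quadratic Taylor polynomial of $\varphi$ at $x_0$. By (A2), on $B^+(x_0,2\rho)$ we have $|\varphi-\Pi|+\rho|\nabla\varphi-\nabla\Pi|\ll1$. On the same set, $a$, $H$ and $|\nabla\varphi|$ are comparable to their values at $x_0$.

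The ball $B(x_0,2\rho)$ can cross the boundary only in case (II). If $x$ lies in its lower part, the reflected point $\bar x$ lies in its upper part, and by (A1)
\[
\Pi(\bar x)-\Pi(x)=2|x_n|\,\partial_n\Pi(x',0)\ge-o(1).
\]
The functions $|w|$, $|\nabla w|$ and $|\mathcal Lw|$ are even. Their weighted integrals over the lower part are therefore controlled by those over the upper part.

Apply Lemma \ref{quadratic} componentwise, with weight $\Pi$, after the linear change of variables that takes $G(x_0)$ to $I$. By (A3) its first hypothesis holds with $H(x_0)/2$, and by (A2) we have $\vartheta\ll1$. On the ball, $|G-G(x_0)|\ll H^{1/2}/|\nabla\varphi|$, so the second derivative term absorbs the error from freezing $G$. Cutting $w$ off to $B(x_0,2\rho)$, we get
\[
\int_{B^+(x_0,\rho)}ae^{2\varphi}H\big(|\nabla\varphi|^2|w|^2+|\nabla w|^2\big)
\lesssim\int_{B^+(x_0,2\rho)}ae^{2\varphi}\Big(|\mathcal Lw|^2+\frac H{N^2}|\nabla w|^2+\frac{H^2}{N^4}|w|^2\Big),
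\]
with a constant independent of $N$.

Since $|\nabla H^{-1/2}|\ll1$, we can cover $E$ by such balls so that their doubles have bounded overlap. Sum the inequalities. As $H\ll|\nabla\varphi|^2$, the last two terms are absorbed for $N$ large. The terms $d^{-1}|\nabla w|$ and $Md^{-\bar\alpha}|w|$ are absorbed by (A2) and (A3).
\end{proof}

Note that $aH|\nabla\varphi|^2\gtrsim d_Z^{\alpha-4}\gtrsim1$ on $E$.

\subsection{The boundary layer}
Let $p\in\{x_n=0\}$ with $|p|\le2R$, and let $\delta\le t\le R$ and $\delta^{-1-\eps}\le k\le\delta^{-2}$. Put $\tau=\log L$. Put $\sigma=\eps/2$ in case (I) and $\sigma=1/L$ in case (II). Define
\begin{equation}\label{Psi}
\begin{gathered}
\Psi(x)=\psi(x_n)+q(x'),\qquad q(x')=-k|x'-p|^2/t,\\
\psi(0)=0,\qquad\psi'(y)=\tau k\Big((1+ky)^\sigma+\frac{ky}{1+ky}+\frac yt\Big).
\end{gathered}
\end{equation}
In case (II) we have $\psi'\approx\tau k$ on $[0,t]$.

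\begin{lemma}\label{layer}
For large $\lambda$,
\[
\|e^\Psi v\|_{B^+(p,t/2)}\le\delta^{-C}\|e^\Psi v\|_{B^+(p,t)\setminus B^+(p,t/2)}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the square of the norm on the right. Let $\chi$ be a radial cutoff about $p$, equal to $1$ on $B(p,3t/5)$ and supported in $B(p,4t/5)$. Applying \eqref{energy} to $e^\Psi$ times a cutoff of the annulus gives
\begin{equation}\label{annulus}
\int_{\supp\nabla\chi}ae^{2\Psi}|\nabla v|^2\le\delta^{-C}\mathcal R.
\end{equation}

\emph{Step 1: the thin layer.} Let $h=c_1/k$, with $c_1$ a small constant. If $z$ vanishes for $x_n\ge4h$, then
\begin{equation}\label{hardy}
\int a|z|^2\lesssim h^2\int a|\partial_nz|^2,\qquad
\int|z|^2\le4\int x_n^2|\partial_nz|^2\lesssim h^{2-\bar\alpha}\int a|\partial_nz|^2.
\end{equation}
The first inequality follows by integrating downwards from $x_n=4h$, because $d$ is nondecreasing in $x_n$. The second is Hardy's inequality combined with $d\ge x_n$. Neither uses a boundary value at $x_n=0$.

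Let $m(x_n)$ be a cutoff equal to $1$ on $[0,3h]$ and to $0$ beyond $4h$. Use \eqref{energy} with $\zeta=\chi me^q$. By \eqref{hardy} and $M\le k^{2-\bar\alpha}$, the term $\int(M+ak^2)|\zeta v|^2$ is absorbed if $c_1$ is small. We fix such a $c_1$ and obtain
\begin{equation}\label{Y}
\begin{split}
Y&:=\int_{x_n<2h}e^{2q}\big(a|\nabla(\chi v)|^2+(ak^2+1)|\chi v|^2\big)\\
&\lesssim k^2\int_{3h<x_n<4h}ae^{2q}|\chi v|^2+\delta^{-C}\mathcal R.
\end{split}
\end{equation}

\emph{Step 2: admissibility.} Take $Z=\{x_n=0\}$, $E=\overline B(p,t)\cap\{x_n\ge h\}$ and $H=\psi''/2$. For $h/2\le y\le2t$,
\[
\psi'\gg k,\qquad\psi''\gg k/t,\qquad y^2\psi''\gtrsim\tau,\qquad\sigma\psi'\lesssim y\psi''\lesssim\psi',\qquad y|\psi'''|\lesssim\psi''.
\]
These bounds give (A1) and (A2). They also give the first part of (A3), since $|G-I|\ll1$ and $x_n|\nabla G|\ll\sigma$ in both cases. Finally, $M\le(\delta^\eps k)^{2-\bar\alpha}$, $2\bar\alpha\ge1$ and $ky\gtrsim1$. Hence
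\[
M^2y^{-2\bar\alpha}\lesssim\delta^{2\eps(2-\bar\alpha)}k^3/y\ll\sigma k^3/y\lesssim H|\nabla\Psi|^2.
\]
So $\Psi$ is admissible on $E$.

\emph{Step 3: absorption.} Let $m_1$ be a smooth cutoff equal to $0$ for $|x_n|\le h$ and to $1$ for $|x_n|\ge2h$. By \eqref{ineq}, Proposition \ref{carleman} applies to $w=m_1\chi v$ with
\[
f=\mathbf 1_{\{h<x_n<2h\}}\big(k|\nabla(\chi v)|+k^2|\chi v|\big)+\delta^{-C}\mathbf 1_{\supp\nabla\chi}\big(|v|+|\nabla v|\big).
\]
We have $e^{\psi(2h)}\le L^C$, and $H|\nabla\Psi|^2\gtrsim k^4$ for $3h<x_n<4h$. Using \eqref{annulus} and \eqref{Y}, we find
\[
\begin{split}
X:=\int_{x_n>2h}ae^{2\Psi}H|\nabla\Psi|^2|\chi v|^2
&\lesssim k^2e^{2\psi(2h)}Y+\delta^{-C}\mathcal R\\
&\lesssim e^{2\psi(2h)-2\psi(3h)}X+\delta^{-C}\mathcal R.
\end{split}
\]
Since $\psi(3h)-\psi(2h)\ge c_1\tau\to\infty$, it follows that $X\le\delta^{-C}\mathcal R$. Then \eqref{Y} gives $Y\le\delta^{-C}\mathcal R$. These two bounds prove the lemma.
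\end{proof}

\subsection{Propagation up to the degenerate set}

\begin{proposition}\label{boundary}
Let $\gamma_*$ be the exponent $\gamma_p$ of the uncovered point fixed in Section \ref{coordinates}. If $\eps$ is small, then for large $\lambda$
\[
\|v\|_{B^+_{R/4}}\le\exp(-\delta^{-\eps})+\exp\big(M^{\gamma_*}\delta^{-7\eps}\big)\|v\|_{B^+_{3R}\cap\{x_n>R^2\}}.
\]
\end{proposition}

\begin{proof}
We shall find a number $\Theta\in[\delta^{-2\eps},M^{\gamma_*}\delta^{-5\eps}]$ and a weight $\varphi$ such that
\begin{equation}\label{goal}
\|e^\varphi v\|_{B^+_{R/2}}\le\delta^{-C}\|e^\varphi v\|_{B^+_{3R}\setminus B^+_{R/2}}
\end{equation}
and, on $B^+_{3R}$,
\begin{equation}\label{shape}
-o(\Theta)\le\varphi+\Theta\frac{|x'|^2}{R^2}\le
\begin{cases}o(\Theta)&\text{if }x_n\le R^2,\\ \delta^{-\eps}\Theta&\text{otherwise.}\end{cases}
\end{equation}
This suffices. Indeed, $\varphi\ge-\Theta/16-o(\Theta)$ on $B^+_{R/4}$, whereas $\varphi\le-\Theta/4+o(\Theta)$ on the part of the annulus where $x_n\le R^2$.

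In case (I), take $\varphi=\Psi$ with $p=0$, $t=R$ and $k=\delta^{-1-\eps}$. Put $\Theta=kR=\delta^{-1}=M^{\gamma_*}$. Then \eqref{goal} follows from Lemma \ref{layer}, and \eqref{shape} from $0\le\psi(y)\lesssim\tau\delta^{-\eps/2}ky$ for $y\le3R$.

We now treat case (II). Put
\[
\beta=\max\{s,\tfrac23(2-\alpha)\}+\eps,\qquad\Theta=\delta^{-\beta-4\eps}=M^{\gamma_*}\delta^{-5\eps},\qquad k_1=\delta^{-1-\eps}.
\]
Since $s<1$ and $\alpha>1/2$, we may assume $\beta+5\eps\le1$. Let $Z=K\cap\overline B(0,2R)$, or $Z=\{0\}$ if this set is empty. Then $d_Z\le3d$ on $\overline{B_R^+}$.

\emph{Step 1: two measures.} For $r=2^j\delta\le R$, $j\ge0$, let $Z_r$ be a maximal $r$-separated subset of $Z$. Then $\#Z_r\lesssim r^{-\beta}$. Let $\mu_1$ give mass $\delta^{-\eps}(r/\delta)^\beta$ to each pair $(y,r)$ with $y\in Z_r$. Its total mass satisfies $|\mu_1|\lesssim L\delta^{-\beta-\eps}$. Let $\nu_1$ be its marginal in $y$.

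We group the poles as in Cartan's lemma. For $p\in Z_\delta$, let $\rho_p$ be the largest $\rho$ with $\nu_1(\overline B(p,\rho))\ge k_1\rho$. Then $\rho_p\ge\delta$. Select disjoint balls $\overline B(p,\rho_p)$ greedily, in order of decreasing radius, and let $Y$ be the set of their centers. Then $Y$ is $\delta$-separated, and
\begin{equation}\label{cover}
\{d_Z\le3\delta\}\subset\bigcup_{p\in Y}\overline B(p,6\rho_p),\qquad\sum_{p\in Y}\rho_p\le|\mu_1|/k_1\lesssim L\delta^{1-\beta}.
\end{equation}
Apply Lemma \ref{potential} with $\ell_p=L^4\rho_p$, and let $\mu_2$ be $L^4k_1$ times the resulting measure. Then $|\mu_2|\lesssim L^9\delta^{-\beta-3\eps}$. Both $\mu_1$ and $\mu_2$ are supported in $Z\times[\delta,R]$.

\emph{Step 2: the weight.} For $\delta\le r\le R$, set
\[
\Phi_r(x)=\frac12\sum_{j\ge0,\ 2^jr\le1}\log\big(|x+2^jre_n|^2+4^jr^2\big).
\]
The Hessian of $\frac12\log(|x|^2+\varrho^2)$ has trace at least $2\varrho^2/(|x|^2+\varrho^2)^2$ on every $2$-plane. For $\varrho=0$ this is the known $2$-plurisubharmonicity of $\log|x|$ (see \cite{HL}). Keeping a term with $2^jr\approx|x|+r$, we see that for $x\in B_1^+$ the trace of $\nabla^2\Phi_r$ on every $2$-plane is $\gtrsim(|x|+r)^{-2}$. On the same set,
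\[
\partial_n\Phi_r\gtrsim(|x|+r)^{-1},\qquad|\Phi_r|\lesssim L^2,\qquad|\nabla^i\Phi_r|\lesssim L(|x|+r)^{-i}\quad(i=1,2,3).
\]
With $\mu=\mu_1+L^{-4}\mu_2$, define $\varphi=\varphi_0+\varphi_1+\varphi_2$ by
\begin{gather*}
\varphi_0=\Theta\Big(\frac{x_n}R+L^9\frac{x_n^2}{R^2}-\frac{|x'|^2}{R^2}\Big),\\
\varphi_1=\int\Phi_r(x-y)\,d\mu(y,r),\qquad\varphi_2=\int\log|x-y+re_n|\,d\mu_2(y,r).
\end{gather*}
Since $|\varphi_1|+|\varphi_2|\lesssim L^2(|\mu_1|+|\mu_2|)\ll\Theta$, the bounds \eqref{shape} hold.

\emph{Step 3: admissibility on $E=\overline{B_R^+}\cap\{d_Z\ge\delta\}$.} Put $I_i(x)=\int(|x-y|+r)^{-i}\,d\mu$. On $B^+_{3R}$,
\[
\partial_n(\varphi_1+\varphi_2)\gtrsim I_1,\qquad|\nabla^i(\varphi_1+\varphi_2)|\lesssim L^4I_i,\qquad\Theta/R+|\nabla\varphi_0|\lesssim\partial_n\varphi_0.
\]
Thus $\partial_n\varphi\gtrsim L^{-4}|\nabla\varphi|$. On a $2$-plane containing $\nabla\varphi$, the trace of $\nabla^2\varphi_0$ is therefore at least $(cL-4)\Theta/R^2$. The trace of $\nabla^2(\varphi_1+\varphi_2)$ is $\gtrsim I_2$. So (A1) holds with $H=c(I_2+\Theta/R^2)$.

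Now let $x\in B^+_{3R}$ with $d_Z\ge\delta/2$. On the support of $\mu$ we have $d_Z\le|x-y|+r\lesssim R$. Hence
\[
|\nabla^2\varphi|\le L^CH,\qquad|\nabla H|+|\nabla^3\varphi|\le L^CH/d_Z,\qquad d_ZH\lesssim|\nabla\varphi|\le L^CRH.
\]
One atom of $\mu_1$ with $r\approx d_Z$ and $|x-y|\lesssim r$ gives $Hd_Z^2\gtrsim\delta^{-\eps}(d_Z/\delta)^\beta\gtrsim\delta^{-\eps}$. These bounds imply (A2). They imply the first part of (A3) because $|G-I|\lesssim R$ and $|\nabla G|\lesssim1$. Since $3\beta/2\ge2-\alpha$, they also give
\[
H^{1/2}|\nabla\varphi|\gtrsim(Hd_Z^2)^{3/2}d_Z^{-2}\gg(d_Z/\delta)^{2-\alpha}d_Z^{-2}=Md_Z^{-\alpha}.
\]
So $\varphi$ is admissible.

Apply Proposition \ref{carleman} with a cutoff $\chi$ that equals $1$ on $B^+_{3R/5}\cap\{d_Z\ge2\delta\}$ and is supported in $\{|x|\le4R/5,\ d_Z\ge\delta\}$. Estimate $\nabla v$ on $\supp\nabla\chi$ by \eqref{energy}, as in \eqref{annulus}. With \eqref{cover}, this gives
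\begin{equation}\label{outside}
\|e^\varphi v\|_{B^+_{R/2}}\le\delta^{-C}\Big(\|e^\varphi v\|_{B_R^+\setminus B^+_{R/2}}+\sum_{p\in Y}\|e^\varphi v\|_{B^+(p,6\rho_p)}\Big).
\end{equation}

\emph{Step 4: the remaining balls.} Fix $p\in Y$, and put
\[
t=L\rho_p,\qquad\xi=\partial_n\varphi_2(p),\qquad J=\int\frac{d\mu_2}{|p-y|+r}.
\]
By \eqref{normal},
\[
L^4k_1+L^{1/8}|\nabla'\varphi_2(p)|+L^{-2}J\le\xi\le|\mu_2|/\delta\le\delta^{-2}.
\]
We estimate each part of $\varphi$ on $B^+(p,t)$.
\begin{itemize}
\item On $\supp\mu_2$ we have $|p-y|+r\ge L^3t$. Hence $|\nabla\varphi_2-\nabla\varphi_2(p)|\lesssim L^{-3}J\le\xi/L$.
\item The part of $\varphi_1$ coming from $L^{-4}\mu_2$ has gradient $\lesssim L^{-3}J\le\xi/L$.
\item We have $\nu_1(\overline B(p,\varrho))\le k_1\varrho$ for $\varrho\ge t$. So the part of $\varphi_1$ coming from $\mu_1$ has oscillation at most
\[
CL^2\int\min\{1,t/|p-y|\}\,d\nu_1(y)\lesssim L^3k_1t\le\xi t/L.
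\]
\item Finally, $|\nabla\varphi_0|\lesssim L^9\Theta/R\le k_1\le\xi/L$.
\end{itemize}
Consequently
\[
\varphi(x)=\varphi(p)+\xi x_n+O(L^{-1/8}\xi t)\qquad\text{on }B^+(p,t).
\]

Take $\Psi$ as in \eqref{Psi}, with these $p,t$ and with $k=L^{-1/10}\xi$. The error above is $o(kt)$, and $0\le\psi(x_n)\le\xi x_n/2$ on $B^+(p,t)$. For $t/2\le|x-p|\le t$ we get
\[
\varphi-\varphi(p)-\Psi\ge kx_n+k|x'-p|^2/t-o(kt)\ge kt/5.
\]
On $B^+(p,6\rho_p)=B^+(p,6t/L)$ the same difference is $o(kt)$. Since $kt\ge\delta^{-\eps}$, Lemma \ref{layer} yields
\[
\|e^\varphi v\|_{B^+(p,6\rho_p)}\le\delta^{-C}\exp(-\delta^{-\eps}/6)\,\|e^\varphi v\|_{B^+_{3R}}.
\]
As $\#Y\lesssim\delta^{-1}$, inserting this into \eqref{outside} and absorbing proves \eqref{goal}.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{spectral}]
It suffices to treat large $\lambda$ and real $u$ of norm $1$. Cover $\Gamma$ by finitely many open sets, each of which either meets $\Omega$ only inside $\omega$ or is a small chart around an uncovered point. Let $\gamma_0<1$ be the maximum of $2/3$ and the exponents $\gamma_p$ of these charts. We prove \eqref{SI} for every $\gamma>\gamma_0$. Fix $\gamma_1\in(\gamma_0,\gamma)$ and take $\eps$ small.

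In each chart, cover the layer $\{x_n<cR\}$ by at most $R^{-n}$ of the sets $B^+_{R/4}$, and apply Proposition \ref{boundary}. The sets $B^+_{3R}\cap\{x_n>R^2\}$, the rest of the charts, and the remaining compact part of $\Omega$ are covered by at most $\lambda^n$ Whitney balls. Their radii are at least $c\lambda^{-C_1\eps}\ge\lambda^{-1/2}$, with $C_1$ independent of $\eps$. For one such ball $B$ we obtain
\[
1\le\|u\|_\omega+\tfrac14+e^{\lambda^{\gamma_1}}\|v\|_B.
\]
If $\|u\|_\omega\ge1/2$ we are done. Otherwise $\|v\|_B\ge\frac14e^{-\lambda^{\gamma_1}}$. By \eqref{v}, there is then $j\le4\lambda^{\gamma_1}$ with $\|v_j\|_B\ge e^{-2\lambda^{\gamma_1}}$.

Fix a Whitney ball $B_0$ with $|B_0\cap\omega|>0$. Join $B$ to $B_0$ by moving first in the $x_n$ direction of its chart, if necessary, and then within a fixed compact subset of $\Omega$. This gives a chain of at most $C+C_2\eps\log\lambda$ Whitney balls, in which consecutive balls share a fixed fraction of their volume.

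Apply Lemma \ref{interior} along the chain, starting with $E=B_0\cap\omega$. Use the index $0$ at every step but the last, and the index $j$ at the last. The result is
\[
e^{-2\lambda^{\gamma_1}}\le\exp(C\lambda^{\gamma_1}\log\lambda)\,\|u\|_\omega^{\theta'},\qquad\theta'\ge c\lambda^{-C_3\eps},
\]
where $C_2$ and $C_3$ do not depend on $\eps$. Hence $\|u\|_\omega\ge\exp(-C\lambda^{\gamma_1+C_3\eps}\log\lambda)$. Choosing $\eps$ with $\gamma_1+C_3\eps<\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
We use the Lebeau--Robbiano method \cite{LR} in the form of \cite[Theorem 2.8]{NTTV}. If a nonnegative self-adjoint operator $P$ satisfies \eqref{SI} with $0<\gamma<1$, then for $0<T\le1$
\[
\|e^{-TP}w\|_\Omega^2\le C\exp\big(CT^{-\gamma/(1-\gamma)}\big)\int_0^T\|e^{-tP}w\|_\omega^2\,dt\qquad(w\in L^2(\Omega)).
\]
The spectrum need not be discrete. By duality, this is null controllability with the stated cost. For $T>1$, extend the control by zero.
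\end{proof}

For Theorem \ref{sharp} we iterate finite differences, as in the large-scale analyticity theory for periodic equations \cite{AKS}. The parameter $\delta$ is now free.

\begin{lemma}\label{packet}
In the setting of Theorem \ref{sharp}, let $\alpha>0$. Let $K_0\subset\{x_n=0\}$ be closed and invariant under translation by $\pm\delta e_1$, and let $p\in K_0$. Let $m$ be large. Suppose that $B(p,m\delta/2)\subset B(0,1)\setminus\omega$, and that $\dist(\cdot,K)=\dist(\cdot,K_0)$ on this ball. Then there is $w\in L^2(\Omega)$ with
\[
\|e^{-TP}w\|_\Omega\ge\exp(-CT\delta^{\alpha-2}),\qquad\int_0^T\|e^{-tP}w\|_\omega^2\,dt\le C_T\,\delta^{-4}e^{-cm},
\]
where $c$ and $C$ depend only on $n$ and $\alpha$.
\end{lemma}

\begin{proof}
Let $P_0$ be the operator on the half-space with coefficient $a_0=\min\{1,\dist(\cdot,K_0)\}^\alpha$ and the same boundary condition. It commutes with the translation $\mathcal T$ by $\delta e_1$. Take a smooth $f$ supported in $B(p+\delta e_n,\delta/4)$, with $\|f\|=1$ and $\|\nabla f\|\lesssim1/\delta$. For a large constant $D$, put
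\[
w_i(t)=(I-\mathcal T)^ie^{-tP_0}f,\qquad r_i=(i+1)(D+2)\delta,\qquad E_i=\int_0^T\!\!\int_{|x-p|>r_i}a_0w_i^2.
\]
Then $E_0\le T$, and $w_i(0)$ is supported in $B(p,r_i)$. The energy identity, with a radial cutoff that vanishes on this ball, gives
\begin{equation}\label{cacc}
\int_0^T\!\!\int_{|x-p|>r_i+D\delta}a_0|\nabla w_i|^2\le(D\delta)^{-2}E_i.
\end{equation}

Join $x$ to its translate by going up by $\delta$, across by $\delta$, and down by $\delta$. On this path $a_0\ge3^{-\alpha}a_0(x)$. On the vertical legs this follows from monotonicity in $x_n$ and periodicity. On the horizontal leg it holds because the distance to $K_0$ is at least $\delta$. Integrating $\nabla w_i$ along these paths and using \eqref{cacc}, we get $E_{i+1}\le CD^{-2}E_i$. Fix $D$ so that $E_{i+1}\le E_i/2$.

Choose $N\approx m$ with $r_{N+1}\le m\delta/4$, and let $w=w_N(0)$. This is a combination of translates of $f$ with disjoint supports, on which $a_0\lesssim\delta^\alpha$. Hence $\|w\|\ge1$ and $\|P^{1/2}w\|^2\lesssim\delta^{\alpha-2}\|w\|^2$. Jensen's inequality for the spectral measure of $w$ gives the first assertion.

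Let $\chi$ be a cutoff equal to $1$ on $B(p,m\delta/4)$ and supported in $B(p,m\delta/2)$. Then $\chi w_N$ vanishes on $\omega$ and has initial value $w$. It solves the equation in $\Omega$ with the source
\[
\zeta\longmapsto\int a_0\big(w_N\nabla\chi\cdot\nabla\zeta-\zeta\,\nabla w_N\cdot\nabla\chi\big).
\]
Let $\mathcal V$ be the form domain of $P$. By \eqref{cacc}, the source has norm $\lesssim\delta^{-2}E_N^{1/2}$ in $L^2(0,T;\mathcal V')$. The energy estimate for $e^{-tP}w-\chi w_N$, together with $E_N\le2^{-N}T$, gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Null controllability in time $T$ implies an inequality $\|e^{-TP}w\|_\Omega^2\le C\int_0^T\|e^{-tP}w\|_\omega^2\,dt$. This is impossible if Lemma \ref{packet} applies along a sequence with
\begin{equation}\label{fail}
cm-2CT\delta^{\alpha-2}-4\log(1/\delta)\longrightarrow\infty.
\end{equation}

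(a) Put $\delta_j=2^{-j^2}$, $m_j=\lceil j^3\delta_j^{-s}\rceil$ and $p_j=2^{-j}e_1$. Since $s<1$, we have $m_j\delta_j\le2^{-j-3}$ for all $j\ge j_0$, with $j_0$ large. Define
\[
K=\{0\}\cup\bigcup_{j\ge j_0}\{p_j+i\delta_je_1:\ i\in\mathbb Z,\ |i|\le m_j\}.
\]
The $j$th progression is covered by $1+C\min\{m_j,m_j\delta_j/r\}\lesssim j^3r^{-s}$ balls of radius $r<1$. All progressions with $2^{-j}<r/2$ lie in $B(0,r)$. Thus $N(K,r)\lesssim r^{-s}\log^4(2/r)$. Also $N(K,\delta_j/3)\ge m_j$, so $\dim K=s$.

For large $j$, Lemma \ref{packet} applies with $(p,\delta,m)=(p_j,\delta_j,m_j)$ and $K_0=p_j+\delta_j\mathbb Ze_1$. If $\alpha\ge2-s$, then $\delta_j^{\alpha-2}+\log(1/\delta_j)=o(m_j)$. So \eqref{fail} holds for every $T$.

(b) Take $p=0$, let $K_0$ be the subspace, and put $m=c_0/\delta$ with $c_0$ small and fixed. As $\delta\to0$, \eqref{fail} holds for every $T$ if $\alpha>1$, and for small $T$ if $\alpha=1$.
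\end{proof}

\end{document}
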